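\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Tf}{T^{\rightarrow}}
\newcommand{\Tb}{T^{\leftrightarrow}}
\newcommand{\vmax}{\overline{v}}
\newcommand{\uH}{\overline{u}}
\newcommand{\uL}{\underline{u}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The price of never backing up\\in multirobot coordination along fixed paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robots coordinated along fixed paths are often forbidden to move backwards. We determine how much time this rule can cost in the model of Gregoire, Bonnabel and de La Fortelle, where each pair of robots has one convex collision region and both ends of every path are safe. For $n$ robots starting at rest, the worst-case ratio between the best completion times without and with backward motion is $\Theta(n/\log n)$. The lower bound holds with identical speed and acceleration limits, even if each robot backs up only once, over a fraction $O(1/n^2)$ of its path. Its collision regions are realized by non-convex solids translating along straight lines. The upper bound holds for arbitrary limits and is achieved with acyclic priorities and start delays. In the plane, a ratio $\Omega(n^{0.369})$ occurs for congruent thin rectangles on straight paths, when each path has two short stretches that must be travelled slowly.
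\end{abstract}

\end{frontmatter}

\section{Introduction}

When robots share an intersection and each is confined to a fixed path, planning reduces to choosing how each one advances. The usual setting is the coordination space, a cube with one axis per robot~\cite{ODonnell,LaValle}. Gregoire, Bonnabel and de La Fortelle~\cite{GBF} assume that every pair of robots has a convex collision region. They show that homotopy classes of solutions correspond to feasible priority graphs, and they give a feedback law that respects any acyclic priority graph. Their theory covers forward motion only, on the grounds that backing up should bring no gain in efficiency or safety. Backward motion is also excluded in later work on fixed paths~\cite{Lertkultanon,Abrahamsen}.

It is well known that backing up can free robots that start in each other's way, as in the Rush Hour puzzle~\cite{Flake}. In the model of~\cite{GBF}, however, all robots start and finish outside the conflict area. They can always cross one at a time, so only the completion time is at stake. References~\cite{Ghrist2005,Ghrist2006} allow motion in both directions and classify Pareto optimal solutions by homotopy, but they do not measure the loss caused by forward motion. We know of no earlier bounds on the worst-case loss for $n$ robots other than the trivial factors $1$ and $n$.

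This paper makes three contributions. First, backing up can shorten the completion time by a factor $\Omega(n/\log n)$, and one tiny reversal per robot is enough (Theorem~\ref{thm:one}). No choice of priorities or of forward control law avoids this loss. The instance is built in the coordination space and realized by non-convex solids. Second, the factor is never more than $O(n/\log n)$, even if the forward solution must have acyclic priorities (Theorem~\ref{thm:upper}). Third, a polynomial loss occurs in the plane, for congruent thin rectangles on straight paths that each have two slow stretches, such as a loading and an unloading station (Theorem~\ref{thm:planar}). These results concern time only. We do not claim that the fast trajectories are brake safe in the sense of~\cite{GBF}.

The proofs use several classical ideas. The logarithm comes from the Ramsey theory of tournaments~\cite{ErdosMoser} and from the covering of Lipschitz functions~\cite{KT}. Coordination by start delays is studied in~\cite{Akella}. The planar example combines the recursion of the Chinese rings puzzle~\cite{Hinz} with the replacement of segments by thin bundles, as in~\cite{Larman}.

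Section~\ref{sec:model} sets up the model and gives an example with three robots. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:plane} treats rectangular collision regions and planar robots. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Coordination with and without backward motion}
\label{sec:model}

\subsection{Trajectories in the coordination space}

An \emph{instance} consists of robots $1,\dots,n$, their collision regions and their dynamic limits. The position of robot $i$ is the parameter $x_i\in[0,1]$ of its path. Robots $i$ and $j$ collide when $(x_i,x_j)\in\kappa_{ij}$, where $\kappa_{ij}\subset(0,1)^2$ is open, convex and possibly empty. In particular, a robot at $0$ or $1$ collides with no other.

Robot $i$ has a speed limit $\vmax_i>0$. A robot \emph{with inertia} also has acceleration limits $\uL_i<0<\uH_i$. This is the model of~\cite{GBF}, except that velocities may be negative and controls are not sampled in time.

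\begin{definition}[Trajectory]
A trajectory of duration $T$ is a collision-free map $x:[0,T]\to[0,1]^n$ from $(0,\dots,0)$ to $(1,\dots,1)$ in which each $x_i$ is $\vmax_i$-Lipschitz. A robot with inertia must in addition have an exit time $T_i\le T$ from which it stays at $1$. On $[0,T_i]$ its velocity is Lipschitz, with $\dot x_i(0)=0$ and $\uL_i\le\ddot x_i\le\uH_i$ almost everywhere. The trajectory is \emph{forward} if every $x_i$ is non-decreasing.
\end{definition}

Following~\cite{GBF}, a forward trajectory gives $i$ \emph{priority} over $j$ if, at some time, $x_i\ge p$ and $x_j\le q$ for some $(p,q)\in\kappa_{ij}$. When $\kappa_{ij}\ne\emptyset$, exactly one of the two robots has priority over the other~\cite[Theorem~1]{GBF}. These relations form the priority graph.

Our lower bounds use \emph{unit limits}: $\vmax_i=1$ for all $i$, and either no inertia or $\uH_i=-\uL_i=1$ for all $i$. Accelerating for time $\sqrt d$ and then braking for the same time gives the following fact.

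\begin{property}[Rest-to-rest moves]
\label{prop:rest}
Under unit limits, a segment of $[0,1]^n$ along which no coordinate changes by more than $d\le 1$ can be travelled from rest to rest in time $2\sqrt d$.
\end{property}

\subsection{The price of forward motion: definition and example}

\begin{definition}[Price of forward motion]
For an instance, $\Tb$ is the infimum of the durations of all trajectories, and $\Tf$ is the infimum over forward trajectories. We let $\rho(n)$ be the supremum of $\Tf/\Tb$ over instances with $n$ robots.
\end{definition}

Running the robots one at a time gives $\rho(n)\le n$. Backing up already helps with three robots in the plane.

\begin{example}[Three bars]
\label{ex:bars}
Let $M\ge3$, and take indices $r=1,2,3$ modulo $3$. At position $y_r\in[-M,M]$, robot $r$ occupies the segment $\{(s/\sqrt3,\,y_r):-1<s<M\}$ rotated by $2\pi r/3$ about the origin. There is no inertia and $|\dot y_r|\le1$. Intersecting the supporting lines shows that $r$ and $r+1$ collide exactly when
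\[
-1<2y_r+y_{r+1}<M\quad\text{and}\quad -M<y_r+2y_{r+1}<1 .
\]
This parallelogram lies in $(-M,M)^2$. Along the polygonal path
\[
(-M,-M,-M)\to(-1,1,-3)\to(3,-1,1)\to(M,M,M),
\]
every $r$ satisfies $2y_r+y_{r+1}\le-1$ or $y_r+2y_{r+1}\ge1$ at every point. Hence $\Tb\le2M+6$. Only robot $2$ backs up.

In a forward trajectory, consider a time when $y_r+y_{r+1}=0$. Then either $y_r=M$ or $y_r\le-1$. In the second case robot $r+1$ passes position $0$ strictly before robot $r$, which cannot hold for all three values of $r$. So some robot finishes before another starts, and $\Tf\ge4M$. As $M$ grows, this lower bound on $\Tf/\Tb$ tends to $2$.
\end{example}

In the example, the priorities that would let all robots cross together form a deadlocked cycle, and a short reversal undoes the deadlock. The next section places such a deadlock in every large group of robots.

\section{A lower bound with one reversal per robot}
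\label{sec:lower}

\subsection{Construction in the coordination space}

\begin{theorem}[One reversal per robot]
\label{thm:one}
For every $n\ge2$ there is an instance with $n$ robots, convex polygonal collision regions and unit limits, with or without inertia, such that:
\begin{enumerate}[(a)]
\item there is a trajectory of duration less than $4$ in which each robot backs up once, over a distance $1/(200n^2)$;
\item every forward trajectory has duration at least $n/(260\ln n)$.
\end{enumerate}
\end{theorem}

Set $M=400n^2$ and use the coordinates $y_i=M(2x_i-1)\in[-M,M]$. Robot $i$ will back up near its \emph{site} $p_i=12i-6$. For $i<j$, write
\[
\sigma_{ij}=y_i+y_j-2p_i,\qquad \delta_{ij}=y_i-y_j .
\]
Each pair $i<j$ receives one of three types. Its collision region is the part of $(-M,M)^2$ that satisfies the inequalities of that type:
\begin{equation}
\label{eq:types}
\begin{array}{lll}
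\mathrm A:&\quad -3<\sigma_{ij}<-1,&\quad\delta_{ij}<3,\\
\mathrm B:&\quad 1<\sigma_{ij}<3,&\quad\delta_{ij}>-3,\\
\mathrm C:&\quad \sigma_{ij}<-1,&\quad\delta_{ij}<-1 .
\end{array}
\end{equation}

\begin{proof}[Proof of (a)]
One trajectory works for all choices of types. The robots first move together from $-M$ to $0$. They then perform stages $i=1,\dots,n$. In stage $i$, robot $i$ is at $p_i+u$, all other robots are at $p_i+w$, and $(u,w)$ follows the polygonal path with these vertices:
\[
\begin{array}{c|cccccc}
(u,w)&(-6,-6)&(2,-6)&(2,-2)&(-2,2)&(-2,6)&(6,6)\\\hline
u+w&-12&-4&0&0&4&12\\
u-w&0&8&4&-4&-8&0
\end{array}
\]
Finally they move together from $12n$ to $M$.

Fix $i<j$. Before stage $i$ we have $\delta_{ij}=0$ and $\sigma_{ij}\le-12$. During stage $i$ we have $\sigma_{ij}=u+w$ and $\delta_{ij}=u-w$. Afterwards $\sigma_{ij}\ge12$. The table therefore shows that:
\begin{itemize}
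\item $\delta_{ij}\ge4$ whenever $-3<\sigma_{ij}<-1$;
\item $\delta_{ij}\le-4$ whenever $1<\sigma_{ij}<3$;
\item $\delta_{ij}\ge0$ whenever $\sigma_{ij}<-1$.
\end{itemize}
So all three regions in~\eqref{eq:types} are avoided.

Robot $i$ backs up only on the third segment of stage $i$, by $4/(2M)=1/(200n^2)$ in the coordinate $x_i$. On each of the $5n$ short segments, no $x_j$ changes by more than $8/(2M)=1/(100n^2)$. By Property~\ref{prop:rest}, the duration is at most $2\sqrt2+5n\cdot 2/(10n)<4$.
\end{proof}

Call a triple $i<j<k$ \emph{locked} if the pairs $(i,j)$, $(i,k)$ and $(j,k)$ have types A, B and C respectively. Call robot $i$ \emph{active} when $-M+24n<y_i<M$.

\begin{lemma}[Locked triples]
\label{lem:locked}
In a forward trajectory, the three robots of a locked triple are never all active at the same time.
\end{lemma}

\begin{proof}
Suppose that they are. Consider any time at which the positions of two of them have a sum in $[0,24n]$. If one of the two were at an end of its path, then one would be at $M$ and the other at or below $-M+24n$. The first would be inactive from that time on, and the second up to that time, contrary to our assumption. So both positions lie in $(-M,M)$, and the two inequalities of their type cannot both hold.

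By continuity there are times $t_A,t_B,t_C$ at which, respectively,
\[
y_i+y_j=2p_i-2,\qquad y_i+y_k=2p_i+2,\qquad y_j+y_k=2p_i .
\]
All three sums lie in $[0,24n]$. Hence $\delta_{ij}(t_A)\ge3$ and $\delta_{ik}(t_B)\le-3$, which gives
\begin{align*}
y_i(t_A)&\ge p_i+\tfrac12,& y_j(t_A)&\le p_i-\tfrac52,\\
y_i(t_B)&\le p_i-\tfrac12,& y_k(t_B)&\ge p_i+\tfrac52 .
\end{align*}
Since $y_i$ is non-decreasing, $t_B<t_A$. Therefore $t_C\le t_A$ or $t_C\ge t_B$, so $y_j(t_C)\le p_i-\frac52$ or $y_k(t_C)\ge p_i+\frac52$. These two positions sum to $2p_i$, so in both cases $\delta_{jk}(t_C)\le-5$. Also $\sigma_{jk}(t_C)=2p_i-2p_j\le-24$. Both inequalities of type C hold at $t_C$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Choose the types independently and uniformly at random, and let $q=\lceil80\ln n\rceil$. Split any set of $3q$ robots into three groups $(a_r)$, $(b_r)$, $(c_r)$ indexed modulo $q$. No two of the $q^2$ triples $\{a_r,b_s,c_{r+s}\}$ share a pair, so they are locked independently, each with probability $1/27$. The probability that some set of $3q$ robots contains no locked triple is thus at most
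\[
n^{3q}(26/27)^{q^2}<1,
\]
because $80\ln(27/26)>3$. Fix types for which there is no such set.

By Lemma~\ref{lem:locked}, a forward trajectory has at most $3q-1\le240\ln n+2$ active robots at any time. By the speed limit, each robot is active for a time at least $1-12n/M\ge0.97$. The duration is therefore at least
\[
\frac{0.97\,n}{240\ln n+2}\ge\frac{n}{260\ln n}.\qedhere
\]
\end{proof}

\subsection{Realization by rigid bodies}

The regions~\eqref{eq:types} arise from actual collisions if the robots may have overhanging parts at different heights.

\begin{proposition}[Realization]
\label{prop:real}
Every family of open convex polygons $\kappa_{ij}\subset(0,1)^2$ is the family of collision regions of connected open polyhedral bodies in $\mathbb R^3$ that translate along horizontal unit segments parametrized by arc length.
\end{proposition}

\begin{proof}
Choose pairwise non-parallel horizontal unit vectors $d_i$. At position $x_i$, the body described below for robot $i$ is translated by $x_id_i$. Number the pairs $l=1,2,\dots$. For the $l$th pair $i<j$, put
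\[
D=\tfrac12\{pd_i-qd_j:(p,q)\in\kappa_{ij}\},
\]
a convex polygon in the unit disc. Give robot $i$ the plate $(-D)\times(4l,4l+2)$ and robot $j$ the plate $D\times(4l+1,4l+3)$. These plates meet exactly when $x_id_i-x_jd_j\in D+D=2D$, that is, when $(x_i,x_j)\in\kappa_{ij}$.

To connect the plates, place points $b_1,\dots,b_n$ evenly on a large circle about the origin. Give robot $i$ a tall vertical mast over an open unit square $U_i$ centered at $b_i$. Attach the two plates above to their masts by the arms
\[
\operatorname{conv}((-D)\cup U_i)\times(4l,4l+1),\qquad
\operatorname{conv}(D\cup U_j)\times(4l+2,4l+3).
\]
At the heights of an arm, the other robots have only their masts. In horizontal projection, robot $i$ stays within distance $2$ of the segment $[0,b_i]$, and the mast of robot $k$ stays within distance $2$ of $b_k$. For a large enough circle, no mast is touched by another robot. So the masts and arms add no collision.
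\end{proof}

\section{A matching upper bound with acyclic priorities}
\label{sec:upper}

We now turn an arbitrary trajectory into a forward one. The idea is that many robots must move in nearly the same way, and that among those one can find about $\log n$ robots able to cross together.

\subsection{Tournaments and time coordinates}

A \emph{tournament} is an orientation of a complete graph. A set of vertices is \emph{transitive} if it can be ordered so that all its edges point forwards. We write $\alpha(G)$ for the largest size of a transitive set in $G$.

\begin{lemma}[Transitive sets~\cite{ErdosMoser}]
\label{lem:EM}
Every tournament $G$ with at least $2^{k-1}$ vertices has $\alpha(G)\ge k$. For every $n$, some tournament $G$ with $n$ vertices has $\alpha(G)\le2\log_2n+1$.
\end{lemma}

Let $V_i(p)=\min\{\vmax_i,\sqrt{2\uH_ip}\}$ for a robot with inertia, and $V_i(p)=\vmax_i$ otherwise. Define
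\[
\theta_i(p)=\int_0^p\frac{ds}{V_i(s)},\qquad \ell_i=\theta_i(1).
\]
Thus $\theta_i(p)$ is the time that robot $i$ needs to reach $p$ at full throttle from rest. The map $\theta_i$ is an increasing homeomorphism from $[0,1]$ to $[0,\ell_i]$.

\begin{lemma}[Time coordinates]
\label{lem:lip}
For every trajectory, each function $f_i=\theta_i\circ x_i$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
This is clear without inertia. With inertia, it suffices to show that $\dot x_i(t)^2\le2\uH_ix_i(t)$ for $t<T_i$. If $\dot x_i(t)>0$, let $s$ be the last earlier time at which the velocity is zero. If $\dot x_i(t)<0$, let $s$ be the first later such time, which exists because $x_i(T_i)=1$. Integrating $2\dot x_i\ddot x_i$ between $s$ and $t$ and using $\ddot x_i\le\uH_i$ gives, in both cases,
\[
\dot x_i(t)^2\le2\uH_i\,(x_i(t)-x_i(s))\le2\uH_i\,x_i(t).\qedhere
\]
\end{proof}

\subsection{The forward schedule}

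\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose that an instance with $n\ge2$ robots has a trajectory of duration $T$. Then it has a forward trajectory with an acyclic priority graph and duration at most
\[
\Bigl(\frac{8n}{\log_2n}+6n^{0.97}\Bigr)T .
\]
In this trajectory each robot waits at $0$ and then crosses at full throttle.
\end{theorem}

\begin{proof}
Let $k=\lceil\frac13\log_2n\rceil$, $m=\lceil\frac25\log_2n\rceil$ and $h=T/m$. By Lemma~\ref{lem:lip}, $\ell_i\le T$ for all $i$.

\emph{Classes.} Label robot $i$ by the sequence $\lfloor f_i(rh)/h\rfloor$, $r=0,\dots,m$. It starts at $0$ and its consecutive terms differ by at most $1$, so there are at most $3^m$ labels. If $i$ and $j$ have the same label, then $|f_i-f_j|<h$ at the multiples of $h$. By Lemma~\ref{lem:lip},
\begin{equation}
\label{eq:strip}
|f_i(t)-f_j(t)|<2h\qquad\text{for all }t\in[0,T].
\end{equation}

\emph{A tournament in each class.} Fix two robots $i,j$ with the same label. Let $O$ be the image of $\kappa_{ij}$ in the coordinates $(\xi,\eta)=(\theta_i(x_i),\theta_j(x_j))$. It is a path-connected subset of the rectangle $[0,\ell_i]\times[0,\ell_j]$.

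We claim that $O$ cannot contain both a point $P$ with $\xi-\eta\ge2h$ and a point $Q$ with $\eta-\xi\ge2h$. Otherwise, go straight from $(\ell_i,0)$ to $P$, then inside $O$ to $Q$, then straight to $(0,\ell_j)$. This path avoids the curve $(f_i,f_j)$: the straight parts avoid it by~\eqref{eq:strip}, and the middle part because the trajectory is collision-free. But that curve joins $(0,0)$ to $(\ell_i,\ell_j)$, and in a rectangle every path from bottom to top meets every path from left to right~\cite{Maehara}. This proves the claim.

We can therefore orient each pair in a class so that
\begin{equation}
\label{eq:orient}
i\to j\quad\Longrightarrow\quad\theta_i(p)-\theta_j(q)<2h\ \text{ for all }(p,q)\in\kappa_{ij}.
\end{equation}

\emph{Batches.} By Lemma~\ref{lem:EM}, we can remove transitive sets of $k$ robots from each class until fewer than $2^{k-1}$ of its robots remain. Call these sets batches. Run the batches one after another, and then run the remaining robots one at a time. Within a batch, start the robots at full throttle in transitive order, at intervals of $2h$.

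Whenever two robots $i\to j$ of a batch are both in $(0,1)$, we have $\theta_i(x_i)-\theta_j(x_j)\ge2h$. By~\eqref{eq:orient} they do not collide. No other pair of robots is ever in $(0,1)^2$.

Next, let $i$ start before $j$ and let $(p,q)\in\kappa_{ij}$. When $i$ reaches $p$, either $j$ has not started, or it is in the same batch and $\theta_j(x_j)\le\theta_i(p)-2h<\theta_j(q)$. So $i$ has priority over $j$. Priorities follow the starting order, and the priority graph is acyclic.

There are at most $n/k$ batches, and each lasts at most $T+2kh$. The total duration is thus at most
\[
\Bigl(\frac nk+\frac{2n}m+3^m2^k\Bigr)T .
\]
The first two terms sum to at most $8n/\log_2n$. The third is at most $6n^{0.97}$, because $\frac13+\frac25\log_23<0.97$.
\end{proof}

\section{Rectangular collision regions and planar robots}
\label{sec:plane}

If robots may back up many times, rectangular collision regions are enough. This second construction gives a better constant, and a special case of it can be drawn in the plane.

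\subsection{From a tournament to an instance}

Let $G$ be a tournament on $\{1,\dots,n\}$ and let $0<\eps\le1/8$. We describe the position of robot $i$ by a coordinate $c_i$, the piecewise affine function of $x_i$ with these values at its breakpoints:
\begin{equation}
\label{eq:param}
\begin{array}{c|cccccc}
x_i&0&\eps&\frac12-\eps&\frac12+\eps&1-\eps&1\\[2pt]\hline
c_i&-3n&-(n+i+\frac15)&-(n+i)&n+i&n+i+\frac15&3n
\end{array}
\end{equation}
The positions $c_i=-(n+i)$ and $c_i=n+i$ are the left and right \emph{stations} of robot $i$. Next to each station lies a stretch of length $1/5$ that takes almost half a time unit to cross. The rest of the path is fast. By a half-integer we mean an element of $\mathbb Z+\frac12$.

\begin{definition}[Instance of type $G$]
An instance with unit limits has type $G$ if, for all $i<j$, there is a half-integer $z_{ij}$ such that:
\begin{enumerate}[(i)]
\item $i<|z_{ij}|<j$, with $z_{ij}<0$ if $i\to j$ and $z_{ij}>0$ if $j\to i$;
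\item in the coordinates $(c_i,c_j)$, the collision region contains the open axis-parallel square of center $(z_{ij},z_{ij})$ and half-side $n-\frac15$, and is contained in the concentric one of half-side $n+\frac15$.
\end{enumerate}
\end{definition}

A \emph{transfer} moves one robot $j$ from one of its stations to the other, in either direction, while all other robots rest at stations. It is \emph{legal} if every robot $i<j$ is at its right station when $i\to j$, and at its left station when $j\to i$.

\begin{lemma}[Completion times]
\label{lem:G}
In an instance of type $G$:
\begin{enumerate}[(a)]
\item $\Tf\ge(\frac12-\eps)\,n/\alpha(G)$;
\item if $N$ legal transfers take all robots from their left to their right stations and $\eps\le1/(8N^2)$, then $\Tb<4$. Without inertia, $\Tb\le1+2\eps N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a forward trajectory of duration $T$ and put $d=\frac12-\eps$. Let $t_i$ be a time at which $x_i=\frac12$, that is, $c_i=0$. Fix $i<j$. At time $t_j$ we have $|c_j-z_{ij}|<n-\frac15$.

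If $i\to j$, then $-(n-\frac12)\le z_{ij}\le-(i+\frac12)$. Throughout $[t_i-d,t_i]$ we have $x_i\in[\eps,\frac12]$, hence $c_i\in[-(n+i+\frac15),0]$ and $|c_i-z_{ij}|<n-\frac15$. So $t_j\notin[t_i-d,t_i]$. Symmetrically, if $j\to i$, then $t_j\notin[t_i,t_i+d]$.

Thus, whenever $|t_i-t_j|\le d$, the edge points from the earlier robot to the later one. An interval of length $d$ therefore contains $t_i$ for at most $\alpha(G)$ robots. All the $t_i$ lie in $[\frac12,T-\frac12]$, which is covered by at most $T/d$ such intervals. Hence $n\le\alpha(G)\,T/d$.

(b) A pair $i<j$ does not collide if $|c_j|\ge n+j$, since then $|c_j-z_{ij}|\ge n+\frac12$. So the robots can move together from the start to their left stations, and from their right stations to the end. For the same reason, during a transfer, a collision could only occur between the moving robot $j$ and some robot $i<j$. In a legal transfer, $c_i$ and $z_{ij}$ have opposite signs, so $|c_i-z_{ij}|>n+\frac15$ and there is no collision.

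Each transfer changes one $x_j$ by $2\eps$. Without inertia the duration is at most $1+2\eps N$. With inertia, Property~\ref{prop:rest} bounds it by $2\sqrt2+2N\sqrt{2\eps}<4$.
\end{proof}

\begin{theorem}[The price of forward motion]
\label{thm:price}
As $n\to\infty$,
\[
\Bigl(\frac14-o(1)\Bigr)\frac n{\log_2n}\le\rho(n)\le\bigl(8+o(1)\bigr)\frac n{\log_2n}.
\]
The lower bound holds for robots without inertia whose collision regions are axis-parallel rectangles.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $G$ with $\alpha(G)\le2\log_2n+1$ from Lemma~\ref{lem:EM}. Choose any half-integers $z_{ij}$ satisfying (i), and use the squares of half-side $n$ as collision regions. They are open rectangles in the coordinates $(x_i,x_j)$.

Any assignment of robots $1,\dots,j$ to stations can be changed into any other by at most $2^j-1$ legal transfers of these robots. This follows by induction on $j$. If robot $j$ has to move, first arrange robots $1,\dots,j-1$ so that its transfer is legal, and transfer it. Then bring robots $1,\dots,j-1$ to their targets.

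So Lemma~\ref{lem:G}(b) applies for all small $\eps$. Letting $\eps\to0$ in Lemma~\ref{lem:G} gives $\rho(n)\ge n/(2\alpha(G))$.
\end{proof}

\subsection{Congruent rectangles on straight paths}

We now realize a suitable tournament by long thin vehicles, each moving along its own axis. The number $z_{ij}$ becomes, approximately, the abscissa at which two paths cross.

\begin{theorem}[A polynomial gap in the plane]
\label{thm:planar}
Let $n=3^L$ with $L\ge1$. There are $n$ congruent open rectangles in the plane, each translating along a straight path parallel to its long sides, with the following properties. Each path has a piecewise affine parametrization with two slow stretches, all collision regions are convex, and under unit limits, with or without inertia,
\[
\Tb<4,\qquad \Tf\ge\tfrac13\,n^{\log_3(3/2)}>\tfrac13\,n^{0.369}.
\]
\end{theorem}

\begin{proof}
\emph{The tournament.} The set $\{1,\dots,n\}$ is the block of depth $0$. Split each block of depth less than $L$ into three consecutive blocks $B_1<B_2<B_3$ of equal size. Orient all edges between them as $B_1\to B_2\to B_3\to B_1$. A transitive set meets at most two of the three parts of any block, so $\alpha(G)\le2^L$.

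A block of size $3^k$ can be moved from left to right by $5^k$ transfers that are legal with respect to the robots of that block. Indeed, by induction, move $B_1$ right, $B_2$ right, $B_1$ left, $B_3$ right and $B_1$ right. The move to the left is the move to the right played backwards. While $B_2$ moves, $B_1$ is on the right. While $B_3$ moves, $B_1$ is on the left and $B_2$ is on the right. These are the required conditions between the three parts.

Take $N=5^L$ and $\eps=1/(8N^2)$. By Lemma~\ref{lem:G}, it remains to realize an instance of type $G$.

\emph{The paths.} For a block with parts $B_1,B_2,B_3$, put $a=\max B_1+\frac12$ and $b=\max B_2+\frac12$, and define
\[
g_{B_1}(X)=\frac{X+a}{2a},\qquad g_{B_2}(X)=0,\qquad g_{B_3}(X)=\frac{X+b}{a+b}.
\]
These affine functions have distinct slopes. The first two agree at $X=-a$, the last two at $X=-b$, and the first and third at $X=a$. For robots $i<j$ in different parts, let $z_{ij}$ be the corresponding abscissa. Then (i) holds.

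Let $B^l(i)$ be the block of depth $l$ containing $i$. For a small $\lambda>0$, robot $i$ travels along the graph of
\[
F_i=\sum_{l=1}^L\lambda^l\,g_{B^l(i)} .
\]
The abscissa of its center is $c_i$, given by~\eqref{eq:param}. If $i$ and $j$ are first separated at depth $l$, then $\lambda^{-l}(F_i-F_j)$ tends to $g_{B^l(i)}-g_{B^l(j)}$ as $\lambda\to0$. So the two lines cross at an abscissa that tends to $z_{ij}$, while all slopes tend to $0$.

\emph{The robots.} First let each robot be an open segment of length $2n$ on its line. Two robots collide exactly when both cover the crossing point. In the coordinates $(c_i,c_j)$, their collision region is an axis-parallel rectangle. Fix $\lambda$ so small that, for all pairs, its corners are within $1/10$ of the points $(z_{ij}\pm n,z_{ij}\pm n)$ in each coordinate.

Now widen the segments into rectangles of a common width. Each collision region becomes the Minkowski sum of the previous rectangle and a parallelogram centered at the origin. Choose the width so small that all these parallelograms lie in $(-\frac1{10},\frac1{10})^2$. Then (ii) holds. In particular, the ends of the paths are safe.

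\emph{Convexity.} In the coordinates $(c_i,c_j)$, the collision region is a convex polygon. Each of its sides that is not axis-parallel lies within $1/5$ of one of the points $(z_{ij}\pm n,z_{ij}\pm n)$, whose coordinates are half-integers. The breakpoint values of $c_i$ and $c_j$ in~\eqref{eq:param} lie within $1/5$ of integers. So the change to the coordinates $(x_i,x_j)$ is affine near each such side. It also maps axis-parallel segments to axis-parallel segments. The image is a simple polygon with no reflex angle, and is therefore convex.
\end{proof}

Without inertia, the parametrization~\eqref{eq:param} simply means that a robot must slow down over two short stretches of its path. In the fast trajectory, all robots pass through these stretches at the same time, and each does so only once. All the backing up takes place between the two stations.

\section{Conclusions and perspectives}
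\label{sec:conclusion}

In the model of~\cite{GBF}, forbidding backward motion costs a factor $\Theta(n/\log n)$ in completion time in the worst case. The loss is caused by deadlocks that a short reversal can undo, so no improvement in the choice of priorities or in the forward control law removes it. Conversely, acyclic priorities with start delays already achieve this worst-case order.

Three questions remain open. First, for convex robots in the plane we have only shown that the worst-case ratio lies between $\Omega(n^{0.369})$ and $O(n/\log n)$. Second, the planar construction needs very thin robots and slow stretches. For straight planar paths with a constant speed limit, our best lower bound is the factor $2-o(1)$ of Example~\ref{ex:bars}, and we do not know whether the ratio is bounded. Third, our fast trajectories are planned in advance. It would be useful to have a feedback law that permits short reversals and still tolerates unannounced braking, as the law of~\cite{GBF} does for forward motion.

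\end{document}
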